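\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\LS}{\mathrm{LS}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{A Short Proof and a Correction of the Taxonomy of\\ Loss Functions for Stochastic Optimal Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural solvers for stochastic optimal control (SOC) can be trained with many different losses. \citet{tax} sorted these into six classes and asserted that the losses in a class have the same expected gradient. We give a short, self-contained proof of the taxonomy. It rests on the product rule and on integration by parts in one Gaussian variable, and it uses neither the value function nor the optimal control. One clause of the original theorem turns out to be false: Work-SOCM and Adjoint Matching have different expected gradients, even at the optimum of a scalar linear-quadratic problem. We find the missing term, and we prove the corrected clause and all the other clauses.
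\end{abstract}

\section{Introduction}

Stochastic optimal control asks for the drift that steers a diffusion at the least expected cost. In high dimensions, as in the reward fine-tuning of generative models, the control is a neural network and one must choose a loss to train it. The main theorem of \citet{tax} organizes this choice by listing the losses whose gradients have the same mean.

The original proof compares losses in pairs, by different means. It differentiates a Girsanov density for REINFORCE, and uses a stochastic Fubini theorem for future rewards. It imports the adjoint gradient formula from \citet{am}. From \citet{socm} it imports the path-wise reparameterization trick, an adjoint theorem for SDEs, and expansions of two losses around the optimal control, which depend on the path-integral formula for the value function.

One rule can replace these arguments. Let $C$ be the cost of a trajectory and $p$ its adjoint state. Under an expectation, and against an adapted integrand,
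\[
\varphi(C)\dd B_s\qquad\text{may be replaced by}\qquad \varphi'(C)\,\sigma_s^\top p_s\dd s .
\]
The two largest classes are the cases $\varphi(x)=x$ and $\varphi(x)=e^{-x}$. In detail:
\begin{itemize}
\item We prove the rule (Appendix~\ref{app:prelim}) and deduce each class from it in a few lines (Theorem~\ref{thm:main}, Appendix~\ref{app:proof}). The reparameterization matrices may depend on the trajectory. Only textbook It\^o calculus is assumed, and Girsanov's theorem is used once, to remove an importance weight.
\item We show that the original statement cannot be proved in its entirety, because its Class~II is false (Section~\ref{sec:example}). We compute the discrepancy exactly and give a corrected Work-SOCM loss for which the clause holds. The optional Sticking the Landing form of Cost-SOCM also needs an extra term (Appendix~\ref{app:stl}).
\item We supply regularity hypotheses and justify the limit of vanishing step size (Appendix~\ref{app:euler}). The original leaves both implicit.
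\end{itemize}

\paragraph{Related work}
The tools are classical. The adjoint equation goes back to \citet{pontryagin}. The rule above is a case of the integration by parts formula of \citet{bismut}; see also \citet{haussmann} and \citet{elworthy}. We prove it by the usual reduction to finite dimensions \citep[Ch.~1]{nualart}, which here leaves the identity of \citet{stein}. Likelihood-ratio and adjoint estimators for diffusions were studied by \citet{yang} and \citet{gobet}, and \citet{liu} used Stein's identity to connect score-function and reparameterized policy gradients. The relation between the log-variance loss and the control objective is due to \citet[Sec.~4]{nusken}.

The closest work is that of \citet[Lemma~3.2]{pidstrigach}, who recover a variant of the reparameterization trick, with matrices that vanish at the final time, from Malliavin integration by parts. \citet{howard} relate the same matrices to a self-consistency property of the optimal control. \citet{ram} mix score-function and pathwise estimators of the adjoint, and \citet{smp} extend the gradient identity for basic Adjoint Matching to more general control problems. Our contribution is the reduction of the whole taxonomy to one rule, together with the two corrections, which to our knowledge are new.

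\section{The stochastic optimal control problem}

Let $B$ be a $d$-dimensional Brownian motion for a filtration $(\F_t)$, let $X_0$ be $\F_0$-measurable, and write $\E_t=\E[\,\cdot\,|\,\F_t]$. The problem is to minimize
\[
\E\Big[\int_0^T\big(\tfrac12|u|^2+f\big)(X^u_t,t)\dd t+g(X^u_T)\Big],
\qquad
\mathrm dX^u_t=(b+\sigma u)(X^u_t,t)\dd t+\sigma(t)\dd B_t,
\]
over controls $u=u_\theta$. As in the loss formulas of \citet{tax}, the noise level $\lambda$ is $1$. We compare gradients one coordinate at a time, so $\theta$ is a scalar. At its current value, set
\[
\bar u=\texttt{stopgrad}(u),\qquad X=X^{\bar u},\qquad w=\partial_\theta u,\qquad
\bar b=b+\sigma\bar u,\qquad \bar f=f+\tfrac12|\bar u|^2 .
\]
A subscript $t$ on a function denotes its value at $(X_t,t)$. For a vector field $v$ we put $(\nabla v)_{ij}=\partial_{x_i}v_j$. The letter $K$ denotes a constant that may change between occurrences.

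\begin{assumption}\label{ass:reg}
The matrix $\sigma(t)$ is continuous and invertible on $[0,T]$. The functions $b,f,g,u$ and their first derivatives in $(x,\theta)$ are continuous. Locally uniformly in $\theta$,
\[
|\nabla u|\le K,\qquad \ip{z}{\nabla b\,z}\le K|z|^2\ \ (z\in\R^d),
\]
and $|\nabla b|$, $|\nabla f|$, $|\nabla g|$, $|w|$, $e^{-f}$, $e^{-g}$ are at most $Ke^{K|x|}$. Finally, $\E e^{q|X_0|}<\infty$ for all $q$.
\end{assumption}

This allows linear and quadratic costs and double-well drifts. For a drift $\beta\in\{b,\bar b\}$ and a running cost $c\in\{f,\bar f\}$, define the cost-to-go and the adjoint state $p=p^{\beta,c}$ along $X$ by
\begin{equation}\label{eq:adjoint}
C^c_t=\int_t^Tc_s\dd s+g(X_T),\qquad
\dot p_t=-\nabla\beta_t\,p_t-\nabla c_t,\qquad p_T=\nabla g(X_T).
\end{equation}
The usual adjoint is $a=p^{\bar b,\bar f}$ and the lean adjoint is $\tilde a=p^{b,f}$. We write $C=C^{\bar f}$ for the cost and $W=C^f$ for the work. For $s\ge t$, let $\Phi^\beta_t(s)$ solve $\partial_s\Phi^\beta_t(s)=\Phi^\beta_t(s)\nabla\beta_s$ with $\Phi^\beta_t(t)=\mathrm I$.

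\section{Loss functions for stochastic optimal control}

Most of the losses regress the control on a target process $z$, which is held fixed when differentiating. The least-squares loss and its gradient, taken under the integral sign, are
\begin{equation}\label{eq:ls}
\LS(z)=\frac12\int_0^T|u_t+\sigma_t^\top z_t|^2\dd t,\qquad
\partial_\theta\LS(z)=\int_0^T\ip{w_t}{\bar u_t+\sigma_t^\top z_t}\dd t .
\end{equation}
We put a factor $\frac12$ in all quadratic losses, which removes the constant factors from the theorem. Several targets involve reparameterization matrices.

\begin{assumption}\label{ass:M}
For $t\le s\le T$ we have $M_t(s)=\mathrm I+\int_t^s\dot M_t(r)\dd r$. Here $\dot M_t(s)\in\R^{d\times d}$ is jointly measurable, is progressively measurable in $s$, and satisfies $(T-t)|\dot M_t(s)|\le Ke^{K\|X\|_\infty}$.
\end{assumption}

The factor $T-t$ leaves room for the choice $M_t(T)=0$. We abbreviate
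\[
R^c_t=\int_t^TM_t(s)\nabla c_s\dd s+M_t(T)\nabla g(X_T),\qquad
H^\beta_t(s)=\big(M_t(s)\nabla\beta_s-\dot M_t(s)\big)\sigma_s^{-\top}.
\]

\subsection{Existing loss functions}

The following are the losses of \citet[Sec.~3]{tax}, where their origins are given.

\paragraph{The adjoint losses}
The Discrete Adjoint loss is $C_0$ with $u$ in place of $\bar u$, differentiated through the simulation. It is the only loss in which the trajectory depends on $\theta$. The Continuous Adjoint loss is $\LS(a)$, and the Adjoint Matching loss is $\LS(\tilde a)$.

\paragraph{The REINFORCE losses}
The plain and future-rewards versions are
\[
\frac12\int_0^T|u_t|^2\dd t+C_0\int_0^T\ip{u_t}{\mathrm dB_t},\qquad
\frac12\int_0^T|u_t|^2\dd t+\int_0^TC_t\ip{u_t}{\mathrm dB_t}.
\]
The last integrand is not adapted. That integral means the limit of its left-point sums, which is
\begin{equation}\label{eq:future}
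C_0\int_0^T\ip{u_t}{\mathrm dB_t}-\int_0^T\Big(\int_0^t\bar f_s\dd s\Big)\ip{u_t}{\mathrm dB_t}.
\end{equation}

\paragraph{Cost-SOCM and Work-SOCM}
These are $\LS(\xi)$ and $\LS(\tilde\xi)$, where\footnote{The product in $\xi$ has a plus sign in the derivation of \citet[App.~D.2]{tax} and a minus sign in the main text. The minus sign is a misprint. For $b=f=\bar u=0$, $\sigma=1$, $g(x)=x$ and $M_t(s)=1+s-t$, it would give $\E_t\xi_t=1+2(T-t)$, whereas $a_t=1$.}
\[
\xi_t=R^{\bar f}_t+C_t\int_t^TH^{\bar b}_t(s)\dd B_s,\qquad
\tilde\xi_t=R^f_t+W_t\int_t^TH^b_t(s)\dd B_s .
\]

\paragraph{The cross-entropy and SOCM losses}
Let $\tilde B_t=B_t+\int_0^t\bar u_s\dd s$, and set
\[
\ell(u)=\frac12\int_0^T|u_t|^2\dd t-\int_0^T\ip{u_t}{\mathrm d\tilde B_t},\qquad
\omega_t=R^f_t-\int_t^TH^b_t(s)\dd\tilde B_s .
\]
The importance weight is $\alpha=e^{\ell(\bar u)-W_0}=\exp(-C_0-\int_0^T\ip{\bar u_t}{\mathrm dB_t})$. The Cross Entropy loss is $\alpha\,\ell(u)$, the SOCM loss is $\alpha\,\LS(\omega)$, and the SOCM-Adjoint loss is $\alpha\,\LS(\tilde a)$. The Unweighted SOCM loss is $\LS(\omega)$.

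\paragraph{The variance and moment losses}
Let $Y(u)=\ell(u)-W_0$. The Moment loss is $\frac12(Y(u)+y_0)^2$, with $y_0\in\R$. The Log-variance and Variance losses are half the empirical variance of $Y(u)$ and of $e^{Y(u)}$, respectively. The empirical variance is taken over $m$ independent trajectories, with normalization $1/m$.

\subsection{A corrected loss function}

\paragraph{Corrected Work-SOCM}
We define this loss to be $\LS(\tilde\xi+\kappa)$, where
\begin{equation}\label{eq:kappa}
\kappa_t=W_t\int_t^T\big(M_t(s)-\Phi^b_t(s)\big)\nabla\bar u_s\dd B_s .
\end{equation}
The added term contains no derivative of $g$. It vanishes if $M=\Phi^b$, or if $\bar u$ does not depend on $x$.

\section{The taxonomy of loss functions}

\begin{theorem}[The taxonomy of SOC losses, with Class II corrected]\label{thm:main}
Under Assumptions~\ref{ass:reg} and~\ref{ass:M}, the expected gradients of the losses are as follows.
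\begin{itemize}
\item Class I. Discrete Adjoint, Continuous Adjoint, both REINFORCE losses and Cost-SOCM have expected gradient
\[
G_{\rm I}=\E\int_0^T\ip{w_t}{\bar u_t+\sigma_t^\top a_t}\dd t .
\]
\item Class II. Adjoint Matching and corrected Work-SOCM have expected gradient
\[
G_{\rm II}=\E\int_0^T\ip{w_t}{\bar u_t+\sigma_t^\top\tilde a_t}\dd t .
\]
That of the original Work-SOCM loss is $G_{\rm II}-\E\int_0^T\ip{w_t}{\sigma_t^\top\kappa_t}\dd t$.
\item Class III. SOCM, SOCM-Adjoint and Cross Entropy have expected gradient
\[
G_{\rm III}=\E\Big[\alpha\int_0^T\ip{w_t}{\bar u_t+\sigma_t^\top\tilde a_t}\dd t\Big].
\]
\item Class IV. Moment has expected gradient $G_{\rm I}$ for every $y_0$, and Log-variance has expected gradient $\frac{m-1}{m}G_{\rm I}$. In particular, the two agree when $y_0$ is optimal and $m\to\infty$.
\end{itemize}
If $\nabla b$ is bounded, the expected gradients of the Euler--Maruyama discretizations in Appendix~\ref{app:euler} converge to these values as the step size tends to zero.
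\end{theorem}

Classes V (Variance) and VI (Unweighted SOCM) have one member each, so they assert no equality. The statement for Class IV is stronger than the original one, and shows that this class belongs to Class I, in agreement with \citet{nusken}. The last sentence needs a growth restriction because moments of the Euler scheme can diverge for superlinear drifts \citep{hjk}.

Table~\ref{tab} summarizes the proof. The matrices $M$ enter only through the product rule for $M_t(s)p_s$, which gives
\[
p_t=R_t+\int_t^TH_t(s)\,\sigma_s^\top p_s\dd s
\]
on every path. Exchanging $\sigma_s^\top p_s\dd s$ for a Brownian increment in this integral produces the SOCM-type targets. Making the same exchange directly in \eqref{eq:ls} produces REINFORCE and Cross Entropy.

\begin{table}[h]
\centering\small
\begin{tabular}{cccclll}
\toprule
Class & Noise & $(\beta,c)$ & $\varphi(x)$ & Adjoint form & Form with $M$ & Derivative-free form\\
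\midrule
I & $B$ & $(\bar b,\bar f)$ & $x$ & Disc./Cont.\ Adjoint & Cost-SOCM & REINFORCE\\
II & $B$ & $(\bar b,f)$ & $x$ & Adjoint Matching & corr.\ Work-SOCM & \\
III & $\tilde B$ & $(b,f)$ & $e^{-x}$ & SOCM-Adjoint & SOCM & Cross Entropy\\
\bottomrule
\end{tabular}
\caption{Each class corresponds to one choice of data in the lemmas of Appendix~\ref{app:prelim}.}
\label{tab}
\end{table}

\section{A simple stochastic optimal control counterexample}\label{sec:example}

The next example shows that the correction \eqref{eq:kappa} cannot be omitted.

\begin{proposition}\label{prop:counter}
Let $d=1$, $b=0$, $\sigma=1$, $f=g=x^2/2$, $X_0=0$, $u_\theta(x,t)=\theta x$ and $M_t(s)=1+s-t$. At $\theta=-1$ the control is optimal. There the expected gradient of Adjoint Matching is zero, and that of the original Work-SOCM loss is strictly positive.
\end{proposition}

\begin{proof}
By It\^o's formula for $x^2/2$, the objective equals $\frac T2+\frac12\E\int_0^T(u(X^u_t,t)+X^u_t)^2\dd t$. Hence $\bar u=-x$ is optimal. Since $\mathrm dX_t=-X_t\dd t+\mathrm dB_t$,
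\[
\tilde a_t=X_T+\int_t^TX_s\dd s=X_t+B_T-B_t .
\]
Thus $\E_t[\bar u_t+\tilde a_t]=0$ and $G_{\rm II}=0$.

Here $H^b=-1$, so $\tilde\xi_t=R^f_t-W_t(B_T-B_t)$. Put $x=X_t$ and $\tau=T-t$. Given $\F_t$, the pair $(X_{t+r},B_T-B_t)$ is Gaussian, with means $xe^{-r}$ and $0$ and covariance $1-e^{-r}$. Therefore $\E_t[\frac12X_{t+r}^2(B_T-B_t)]=xe^{-r}(1-e^{-r})$, and
\begin{align*}
\E_tR^f_t&=x\int_0^\tau(1+r)e^{-r}\dd r+x(1+\tau)e^{-\tau}=x(2-e^{-\tau}),\\
\E_t[W_t(B_T-B_t)]&=x\int_0^\tau(e^{-r}-e^{-2r})\dd r+x(e^{-\tau}-e^{-2\tau})=\tfrac x2(1-e^{-2\tau}).
\end{align*}
It follows that $\E_t[\bar u_t+\tilde\xi_t]=\frac x2(1-e^{-\tau})^2$. As $w_t=X_t$, the expected gradient of Work-SOCM is
\[
\frac12\int_0^T\big(1-e^{-(T-t)}\big)^2\,\E[X_t^2]\dd t>0 .\qedhere
\]
\end{proof}

So the two gradients are not related by a nonzero constant factor, and the optimal control need not be a critical point of Work-SOCM. This contradicts Class II of Theorem~1, and Proposition~1, in \citet{tax}. The argument there (App.~D.1) applies the reparameterization trick to the work multiplied by a likelihood ratio, with a stop-gradient on the ratio. However, the ratio depends on the path being perturbed, and its derivative cannot be dropped from an integration by parts.

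\section{Conclusion}

The equalities in Classes I to III come from one Gaussian integration by parts, applied to a cost or to its exponential. Class IV then follows from the It\^o isometry. The integration by parts must use the drift of the process that is actually sampled. Work-SOCM uses the base drift along controlled trajectories, and \eqref{eq:kappa} compensates for this mismatch.

\appendix

\section{Preliminaries}\label{app:prelim}

Fix $\beta\in\{b,\bar b\}$ and $c\in\{f,\bar f\}$. In this appendix $X$ solves
\begin{equation}\label{eq:sde}
\mathrm dX_t=\beta(X_t,t)\dd t+\sigma_t\dd B_t
\end{equation}
for some $(\F_t)$-Brownian motion $B$. We write $p,R,H$ for $p^{\beta,c},R^c,H^\beta$.

\paragraph{Integrability}
Assumption~\ref{ass:reg} gives $\ip{x}{\beta(x,t)}\le K(1+|x|^2)$. It\^o's formula for $(1+|X_t|^2)^{1/2}$ and Gr\"onwall's inequality then give
\begin{equation}\label{eq:moments}
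\|X\|_\infty\le K(1+|X_0|+\|N\|_\infty),
\end{equation}
where $N$ is a continuous martingale with $N_0=0$ and bounded quadratic variation. Thus $\|N\|_\infty$ has Gaussian tails given $\F_0$, and $\|X\|_\infty$ has all exponential moments.

The one-sided bound on $\nabla\beta$ makes $\Phi^\beta$ bounded. Hence $w$, $C^c$, $e^{-C^c}$, $p$, $M$, $R$ and $(T-t)H_t$ are all bounded by $Ke^{K\|X\|_\infty}$. By the Burkholder--Davis--Gundy (BDG) inequality, each $L^q$ norm of $\int_t^TH_t(s)\dd B_s$ is $O((T-t)^{-1/2})$, which is integrable in $t$. These bounds justify the expectations below and their exchange with time integrals.

\begin{lemma}[Perturbing the drift]\label{lem:adj}
Fix $X_0$ and the continuous path $\int_0^\cdot\sigma\dd B$. Add $\sigma k^\epsilon$ to the drift, where $k^\epsilon(x,t)$ is $C^1$ in $(x,\epsilon)$, piecewise continuously in $t$, and $k^0=0$. Let $h_t=\partial_\epsilon k^\epsilon(X_t,t)|_{\epsilon=0}$. Then
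\[
\partial_\epsilon C^c_0\big|_{\epsilon=0}=\int_0^T\ip{h_t}{\sigma_t^\top p_t}\dd t .
\]
\end{lemma}

\begin{proof}
Subtracting the noise path turns \eqref{eq:sde} into an ODE. So $\eta=\partial_\epsilon X|_{\epsilon=0}$ exists and solves $\dot\eta=(\nabla\beta)^\top\eta+\sigma h$ with $\eta_0=0$. By \eqref{eq:adjoint},
\[
\tfrac{\mathrm d}{\mathrm dt}\ip{p_t}{\eta_t}+\ip{\nabla c_t}{\eta_t}=\ip{h_t}{\sigma_t^\top p_t}.
\]
The left side integrates to $\ip{\nabla g(X_T)}{\eta_T}+\int_0^T\ip{\nabla c_t}{\eta_t}\dd t=\partial_\epsilon C^c_0|_{\epsilon=0}$.
\end{proof}

\begin{lemma}[The exchange rule]\label{lem:ibp}
Let $\varphi(x)=x$ or $\varphi(x)=e^{-x}$. If $h$ is progressively measurable and $\E\int_0^T|h_s|^2\dd s<\infty$, then
\[
\E\Big[\varphi(C^c_0)\int_0^T\ip{h_s}{\mathrm dB_s}\Big]=\E\Big[\varphi'(C^c_0)\int_0^T\ip{h_s}{\sigma_s^\top p_s}\dd s\Big].
\]
\end{lemma}

\begin{proof}
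Both sides are linear in $h$. They are continuous in $L^2$, by Cauchy--Schwarz and the It\^o isometry. Simple processes are dense \citep[Sec.~3.2]{ks}, so it suffices to take $h=\mathbf 1_Ak$, where $A\in\F_r$ and $k=\mathbf 1_{(r,r+\delta]}\,v$ for a unit vector $v$. Write
\[
Z=\ip{v}{B_{r+\delta}-B_r}\sim\mathcal N(0,\delta),\qquad B_t=B^\perp_t+\frac Z\delta\int_0^tk_s\dd s .
\]
The increments of $B$ after time $r$ are Gaussian and independent of $\F_r$, and $Z$ is uncorrelated with the increments of $B^\perp$. So $Z$ is independent of $(\F_r,B^\perp)$.

Condition on $(\F_r,B^\perp)$. Then $\varphi(C^c_0)=\psi(Z)$ for a function $\psi$ of one real variable. Increasing $Z$ by $\epsilon\delta$ amounts to adding $\epsilon\sigma k$ to the drift. Hence $\psi$ is $C^1$, and Lemma~\ref{lem:adj} gives
\[
\delta\,\psi'(Z)=\varphi'(C^c_0)\int_0^T\ip{k_s}{\sigma_s^\top p_s}\dd s .
\]
Integration by parts against the density of $\mathcal N(0,\delta)$ gives $\E[Z\psi(Z)]=\delta\,\E[\psi'(Z)]$. Multiply by $\mathbf 1_A$ and remove the conditioning.
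\end{proof}

\begin{lemma}[Inserting the matrices]\label{lem:M}
For every $M$ as in Assumption~\ref{ass:M} and every $t<T$,
\begin{align}
p_t&=R_t+\int_t^TH_t(s)\,\sigma_s^\top p_s\dd s,\label{eq:path}\\
\E_t[p_t]&=\E_t\Big[R_t+C^c_t\int_t^TH_t(s)\dd B_s\Big],\label{eq:lin}\\
\E_t\big[e^{-C^c_0}p_t\big]&=\E_t\Big[e^{-C^c_0}\Big(R_t-\int_t^TH_t(s)\dd B_s\Big)\Big].\label{eq:exp}
\end{align}
Identity \eqref{eq:path} holds along any continuous path, whether or not it solves \eqref{eq:sde}.
\end{lemma}

\begin{proof}
By \eqref{eq:adjoint}, $\partial_s(M_t(s)p_s)=-M_t(s)\nabla c_s-H_t(s)\sigma_s^\top p_s$. Integrating over $[t,T]$ gives \eqref{eq:path}. Now apply Lemma~\ref{lem:ibp} to each row of $\mathbf 1_A\mathbf 1_{(t,T]}H_t$, for arbitrary $A\in\F_t$. Together with \eqref{eq:path}, this gives
\[
\E_t\Big[\varphi(C^c_0)\int_t^TH_t(s)\dd B_s\Big]=\E_t\big[\varphi'(C^c_0)(p_t-R_t)\big].
\]
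For $\varphi(x)=e^{-x}$ this is \eqref{eq:exp}. For $\varphi(x)=x$ it is \eqref{eq:lin}, because $C^c_0-C^c_t$ is $\F_t$-measurable and the It\^o integral has conditional mean zero.
\end{proof}

\section{Proof of the taxonomy}\label{app:proof}

By \eqref{eq:ls}, the expected gradient of $\LS(z)$ depends on $z_t$ only through $\E_tz_t$. Put $S=\int_0^T\ip{w_t}{\mathrm dB_t}$.

\subsection{Class I: Adjoint losses $\iff$ REINFORCE losses $\iff$ Cost-SOCM}

Take $(\beta,c)=(\bar b,\bar f)$, so that $p=a$. The Continuous Adjoint loss has expected gradient $G_{\rm I}$ by \eqref{eq:ls}. So does Cost-SOCM, since \eqref{eq:lin} reads $\E_ta_t=\E_t\xi_t$.

In the Discrete Adjoint loss, the explicit dependence on $\theta$ contributes $\int_0^T\ip{w_t}{\bar u_t}\dd t$ to the gradient. The trajectory contributes $\int_0^T\ip{w_t}{\sigma_t^\top a_t}\dd t$, by Lemma~\ref{lem:adj} with $k^\epsilon=u_{\theta+\epsilon}-\bar u$. The sum has mean $G_{\rm I}$.

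By Lemma~\ref{lem:ibp} with $\varphi(x)=x$ and $h=w$, the expected gradient of REINFORCE is
\begin{equation}\label{eq:rf}
\E\int_0^T\ip{w_t}{\bar u_t}\dd t+\E[C_0S]=G_{\rm I}.
\end{equation}
By \eqref{eq:future}, the gradient of the future-rewards version differs by an It\^o integral, which has mean zero.

\subsection{Class II: Adjoint Matching $\iff$ corrected Work-SOCM}

Take $(\beta,c)=(\bar b,f)$. Since $H^{\bar b}=H^b+M\nabla\bar u$, identity \eqref{eq:lin} reads
\[
\E_t\big[p^{\bar b,f}_t\big]=\E_t\Big[\tilde\xi_t+W_t\int_t^TM_t(s)\nabla\bar u_s\dd B_s\Big].
\]
The left side does not involve $M$. For the admissible choice $M=\Phi^b$ we have $H^b=0$, and then $\tilde\xi_t=R^f_t=\tilde a_t$ by \eqref{eq:path} for $(b,f)$. Equating the right sides for a general $M$ and for $\Phi^b$ gives
\[
\E_t[\tilde\xi_t+\kappa_t]=\E_t[\tilde a_t].
\]
Both assertions now follow from \eqref{eq:ls}.

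\subsection{Class III: Cross Entropy $\iff$ SOCM-Adjoint $\iff$ SOCM}

Let $D=e^{\ell(\bar u)}=\exp(-\int_0^T\ip{\bar u_t}{\mathrm dB_t}-\frac12\int_0^T|\bar u_t|^2\dd t)$. By \eqref{eq:moments} and the linear growth of $\bar u$, Novikov's condition holds given $\F_0$ on all sufficiently short intervals. Hence $\E_0D=1$ \citep[Cor.~3.5.14]{ks}. Girsanov's theorem then says that $\tilde B$ is an $(\F_t)$-Brownian motion under the measure $\Q$ with density $D$. The law of $X_0$ is unchanged, and
\[
\mathrm dX_t=b_t\dd t+\sigma_t\dd\tilde B_t,\qquad \E[\alpha\,\cdot\,]=\E^{\Q}[e^{-W_0}\,\cdot\,].
\]
So Appendix~\ref{app:prelim} applies under $\Q$, with noise $\tilde B$, $(\beta,c)=(b,f)$ and $p=\tilde a$.

SOCM-Adjoint has expected gradient $G_{\rm III}$ by \eqref{eq:ls}. So does SOCM, since \eqref{eq:exp} reads $\E^{\Q}_t[e^{-W_0}\tilde a_t]=\E^{\Q}_t[e^{-W_0}\omega_t]$. By Lemma~\ref{lem:ibp} with $\varphi(x)=e^{-x}$ and $h=w$, the expected gradient of Cross Entropy is
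\[
\E^{\Q}\Big[e^{-W_0}\Big(\int_0^T\ip{w_t}{\bar u_t}\dd t-\int_0^T\ip{w_t}{\mathrm d\tilde B_t}\Big)\Big]
=\E^{\Q}\Big[e^{-W_0}\int_0^T\ip{w_t}{\bar u_t+\sigma_t^\top\tilde a_t}\dd t\Big]=G_{\rm III}.
\]

\subsection{Class IV: Log-variance $\iff$ Moment}

At $u=\bar u$ we have $Y=-C_0-\int_0^T\ip{\bar u_t}{\mathrm dB_t}$ and $\partial_\theta Y=-S$. Since $\E S=0$, the It\^o isometry and \eqref{eq:rf} give
\[
\E[(Y+y_0)\,\partial_\theta Y]=\mathrm{Cov}(Y,\partial_\theta Y)=\E[C_0S]+\E\int_0^T\ip{\bar u_t}{w_t}\dd t=G_{\rm I}.
\]
The left side is the expected gradient of the Moment loss. The gradient of the Log-variance loss is the empirical covariance of $Y$ and $\partial_\theta Y$, whose mean is $\frac{m-1}{m}\mathrm{Cov}(Y,\partial_\theta Y)$. This proves all the identities in Theorem~\ref{thm:main}. \qed

\section{Sticking the Landing variants}\label{app:stl}

Three of the losses have optional Sticking the Landing (STL) terms in \citet{tax}.

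\paragraph{Continuous Adjoint and Adjoint Matching}
Here the term $-\nabla\bar u_t\dd B_t$ is added to $\mathrm dp_t$ in \eqref{eq:adjoint}. By variation of constants, this adds $\int_t^T\Phi^\beta_t(s)\nabla\bar u_s\dd B_s$ to $p_t$. The addition has conditional mean zero, so both losses keep their expected gradients.

\paragraph{Cost-SOCM}
Here $\xi_t$ is increased by
\[
\int_t^TM_t(s)\nabla\bar u_s\dd B_s+\Big(\int_t^T\ip{\bar u_s}{\mathrm dB_s}\Big)\int_t^TH^{\bar b}_t(s)\dd B_s .
\]
By the It\^o isometry, this has conditional mean $\E_t\int_t^TH^{\bar b}_t(s)\bar u_s\dd s$. So the variant belongs to Class~I once $\int_t^TH^{\bar b}_t(s)\bar u_s\dd s$ is subtracted from its target.

The subtraction is absent from the original definition, and it is needed. Take $d=1$, $b=f=g=0$, $\sigma=1$, $u_\theta=\theta$, $M_t(s)=1+s-t$ and $T=2$. Then $G_{\rm I}=2\theta$. The uncorrected target has mean $-\theta(T-t)$, so its expected gradient is $\theta T-\theta T^2/2=0$.

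\section{The limit of vanishing step size}\label{app:euler}

We prove the last sentence of Theorem~\ref{thm:main}. Let $\nabla b$ be bounded, and let $X^\Delta$ be the piecewise constant Euler--Maruyama path with step $\Delta=T/n$. Replace integrals by left-point sums, and the adjoint equation by
\[
p_k=p_{k+1}+\Delta(\nabla\beta_k\,p_{k+1}+\nabla c_k),\qquad p_n=\nabla g(X^\Delta_T).
\]
Replace $\dot M$ by any consistent discretization. By this we mean adapted step functions that satisfy the bound of Assumption~\ref{ass:M} for $X^\Delta$, uniformly in $\Delta$, and converge to $\dot M_t(s)$ in probability for almost every $(t,s)$. By the chain rule, backpropagation through the solver returns $\Delta\sum_k\ip{w_k}{\bar u_k+\sigma_k^\top a_{k+1}}$. So the Discrete Adjoint gradient is built from the same ingredients as the others.

\paragraph{Classes I, II and IV}
The drift is Lipschitz and the noise is additive. Gr\"onwall's inequality therefore gives $\|X^\Delta-X\|_\infty\to0$ in probability. It also gives \eqref{eq:moments} for $X^\Delta$, uniformly in $\Delta$, with $N$ the discretized noise. Hence every coefficient evaluated along $X^\Delta$ converges uniformly in time, in every $L^q$ with $q<\infty$. This convergence passes to Riemann sums, to It\^o sums by BDG, to the adjoint recursions by Gr\"onwall, and to products by H\"older.

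The targets that contain $\dot M_t$ converge in the same way for almost every fixed $t$. Their $L^q$ norms are $O((T-t)^{-1/2})$ uniformly in $\Delta$, so dominated convergence applies to the integral over $t$. Thus the discretized gradients converge in $L^1$.

\paragraph{Class III}
Write the discretized gradient as $D^\Delta\Gamma^\Delta$, where $D^\Delta$ is the discretization of $D$. Both factors converge in probability, as above. The factor $D^\Delta$ is the likelihood ratio of the uncontrolled Euler chain to the controlled one. So $\E D^\Delta=1=\E D$, and Scheff\'e's lemma gives $D^\Delta\to D$ in $L^1$.

The preceding moment bounds, applied to the uncontrolled chain, give $\E[D^\Delta|\Gamma^\Delta|^2]\le K$. By Cauchy--Schwarz, for any event $A$,
\[
\E[\mathbf 1_AD^\Delta|\Gamma^\Delta|]\le\big(K\,\E[\mathbf 1_AD^\Delta]\big)^{1/2}.
\]
Hence the gradients are uniformly integrable, and their expectations converge. \qed

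\end{document}
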